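# Optimality conditions and regularity for isoperimetric shape problems without constraint qualification

Claude

*Autonomous unpublished manuscript*

**Abstract:** We minimize a weighted perimeter plus a domain integral among the subsets of a bounded domain $D\subset\mathbb R^N$, subject to finitely many equality constraints of domain integral type. The data are smooth, the perimeter weight is positive, and the prescribed values lie in the interior of their range. The shape gradients of the constraints may be linearly dependent. For $N\ge3$ every $L^1$-local solution nevertheless satisfies the Lagrange multiplier rule, and its free boundary is smooth outside a set of dimension at most $N-8$. For $N=2$ the rule can fail, and we derive a condition that replaces it. The free boundary is then always of class $H^3$, need not be $C^{2,\beta}$ for any $\beta>1/2$, and is analytic for analytic data. We also give a sufficient condition for a class of smooth shapes with dependent gradients. Finally, for $N\le7$ and almost all prescribed values, the gradients are independent at every global solution that stays away from $\partial D$.

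**Keywords:** optimal shape design, constraint qualification, abnormal minimizers, regularity, sufficient optimality conditions.

## 1. Introduction

Optimality conditions for constrained shape problems usually rest on a constraint qualification. Eppler (2000, Section 4.3) proves a second order sufficient condition for finitely many integral constraints under two hypotheses: the first order condition has Kuhn–Tucker form, and the shape gradients of the constraints are linearly independent. He discusses them for the Dido problem and leaves the general case aside.

Later work has enlarged the neighbourhoods and the class of functionals (Acerbi, Fusco and Morini, 2013, Dambrine and Lamboley, 2019), for constraints such as volume and barycentre, whose gradients are always independent. The classical regularity theory also needs independence, because it restores the constraints by moving the boundary (Gonzalez, Massari and Tamanini, 1983, Morgan, 2003, Maggi, 2012).

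We study the problem

$$\int_{\partial\Omega}g\,dS+\int_\Omega h_0\,dx\to\inf,\qquad \int_\Omega h_i\,dx=c_i,\quad i=1,\dots,k,$$

among all sets of finite perimeter in $D$, with smooth data and $g>0$. Independence is lost as soon as a nontrivial combination of $h_1,\dots,h_k$ vanishes on the unknown boundary. This can happen for polynomial moments, or for a single density that changes sign. The Fritz John condition then gives no information on the objective. Our only hypothesis on the constraints is that $c$ is an interior point of the set of attainable values. Without it no regularity theory is possible (Remark 1). The results depend on the dimension.

- For $N\ge3$ the Kuhn–Tucker condition holds at every $L^1$-local solution, and the classical partial regularity follows (Theorem 1).
- For $N=2$ it is replaced by a weighted integrability condition on the residual of the Euler equation (Theorem 2). The free boundary is of class $H^3$, and it is analytic for analytic data (Theorems 3 and 4). A unique global solution can violate the Kuhn–Tucker condition and fail to be $C^{2,\beta}$ for every $\beta>1/2$ (Theorem 7). Thus optimal shapes can be less regular in the plane than in dimensions three to seven.
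- For smooth shapes inside $D$ on whose boundary a combination of the densities vanishes with positive normal derivative, there is an explicit sufficient condition. In the plane it does not require stationarity, and its constant is sharp when the gradients satisfy only one relation (Theorem 5).
- For $N\le7$ and almost every $c$, both of Eppler's hypotheses hold at all global solutions that stay away from $\partial D$ (Theorem 6).

The main tool is to restore the constraints by inserting or removing small balls. For one positive density, the resulting estimate is the $\varepsilon$–$\varepsilon^{(N-1)/N}$ property of Cinti and Pratelli (2017). An error of order $t^2$ costs $|t|^{2(N-1)/N}$, which is $o(t)$ exactly when $N\ge3$.

The closest known phenomena concern curves. Minimizing length under weighted area constraints is a sub-Riemannian geodesic problem. There Montgomery (1994) found minimizers that violate the Euler equation, and Chitour et al. (2025) and Rossi, Schiavoni Piazza and Socionovo (2026) found nonsmooth minimizers for polynomial data. Theorem 4 shows that the latter cannot occur for planar sets. Theorem 6 is a counterpart for sets of the minimizing Sard property (see Rifford, 2023). From this literature we take the strategy of shortening a curve and then correcting the error (see Hakavuori and Le Donne, 2016).

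## 2. Domain perturbations and first derivatives

Let $D\subset\mathbb R^N$ be a bounded domain, $N\ge2$, and put $\theta=(N-1)/N$. Let $g,h_0,\dots,h_k\in C^\infty(\mathbb R^N)$ with $g>0$, and write $h=(h_1,\dots,h_k)$. A *shape* is a set $E\subset D$ of finite perimeter in $\mathbb R^N$, taken up to null sets. We write $\partial^*E$ for its reduced boundary, $n_E$ for its outer normal and $P(E;B)$ for its perimeter in $B$. The problem is

$$\text{(C)}\qquad J(E)=\int_{\partial^*E}g\,dS+\int_Eh_0\,dx\to\inf,\qquad m(E):=\int_Eh\,dx=c.$$

An admissible shape $\Omega$ is a *local solution* if $J(\Omega)\le J(E)$ for all admissible $E$ with $|E\triangle\Omega|$ small. Throughout the paper we assume

$$c\in\operatorname{int}Z,\qquad Z=\{m(E)\mid E\subset D\text{ measurable}\}.\tag{1}$$

The *free boundary* of $\Omega$ is $\Gamma=D\cap\overline{\partial^*\Omega}$, and $n=n_\Omega$. We put $\sigma=-1$ in $\Omega$ and $\sigma=1$ in $D\setminus\Omega$, so that $1_E-1_\Omega=\sigma1_{E\triangle\Omega}$.

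**REMARK 1** The set $Z$ is convex by Lyapunov's theorem. Hence $m(\Omega)\in\partial Z$ if and only if $\sigma\,\mu\cdot h\ge0$ a.e. for some $\mu\ne0$. If also $\mu\cdot h\neq0$ a.e., then $\Omega$ is the only admissible shape. A cube, for example, is the only admissible shape for a suitable smooth $h_1$. So (1) cannot be dropped.

For $X\in C_c^\infty(D;\mathbb R^N)$ let $\Omega_t$ be the image of $\Omega$ under the flow of $X$. The derivatives of $J(\Omega_t)$ and $m(\Omega_t)$ at $t=0$ are

$$dJ[X]=\int_{\partial^*\Omega}(g\operatorname{div}_\Gamma X+\nabla g\cdot X+h_0X\cdot n)\,dS,\qquad dm[X]=\int_{\partial^*\Omega}h\,(X\cdot n)\,dS.$$

We call $\Omega$ *stationary* if $dJ=\lambda\cdot dm$ for some $\lambda\in\mathbb R^k$. This Kuhn–Tucker condition is the weak form of $w_\lambda=0$, where

$$w_\lambda=g\kappa+\frac{\partial g}{\partial n}+h_0-\lambda\cdot h$$

and $\kappa$ is the sum of the principal curvatures. Let

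$$A=\{\mu\in\mathbb R^k\mid\mu\cdot h=0\text{ on }\Gamma\},$$

and let $\Pi$ be the orthogonal projection onto $A$. The range of $dm$ is $A^\perp$. Thus the gradients of the constraints are independent if and only if $A=\{0\}$.

**LEMMA 1** *Let $\Omega\subset D$ be measurable with $m(\Omega)\in\operatorname{int}Z$. There are $\delta,C>0$ with the following property. For every shape $E$ with $|E\triangle\Omega|<\delta$ and every $v\in\mathbb R^k$ with $|v|<\delta$, some shape $E'$ satisfies*

$$m(E')=m(E)+v,\qquad|E'\triangle E|\le C|v|,\qquad J(E')\le J(E)+C|v|^\theta.$$

*Proof.* By Remark 1, no closed half-space through the origin contains all vectors $\sigma(x)h(x)$ with $x$ a Lebesgue point of $\sigma$. So these vectors generate $\mathbb R^k$ as a convex cone. Representing the coordinate vectors and their negatives, we find finitely many distinct Lebesgue points $x_j$, a constant $K$ and continuous functions $a_j\ge0$ with

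$$\sum_ja_j(z)\sigma(x_j)h(x_j)=z,\qquad\sum_ja_j(z)\le K|z|,\qquad z\in\mathbb R^k.$$

Choose $R$ so small that the balls $B(x_j,2R)\Subset D$ are disjoint and that, in each of them, $|h-h(x_j)|\le1/(2K)$ and $\{\sigma\ne\sigma(x_j)\}$ has measure at most $|B_R|/4$. Let $\delta=|B_R|/(4+4K)$.

Given $E$ and $v\ne0$, define $r\le R$ by $|B_r|=4K|v|$. Let $G_j=D\setminus E$ if $\sigma(x_j)=1$, and $G_j=E$ otherwise. Then $|B(x_j,2R)\setminus G_j|\le|B_R|/2$. By Fubini's theorem, the mean of $|B(y,r)\setminus G_j|$ over $y\in B(x_j,R)$ is at most $|B_r|/2$. Hence $|G_j\cap B(y_j,r)|\ge2K|v|$ for some $y_j\in B(x_j,R)$.

For $|z|\le2|v|$ choose $r_j\le r$ with $|G_j\cap B(y_j,r_j)|=a_j(z)$. Form $E_z$ from $E$ by adding $B(y_j,r_j)$ if $\sigma(x_j)=1$ and removing it otherwise. Then $E_z$ depends continuously on $z$ in $L^1$, and

$$m(E_z)=m(E)+z+\eta(z),\qquad|\eta(z)|\le|z|/2.$$

By Brouwer's theorem, $z\mapsto v-\eta(z)$ has a fixed point with $|z|\le2|v|$. Take $E'=E_z$. The balls add at most $Cr^{N-1}\le C|v|^\theta$ to $J$. ■

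**COROLLARY 1** *Problem (C) has a global solution. Its optimal value $V(c)$ is locally Hölder continuous on $\operatorname{int}Z$ with exponent $\theta$.*

*Proof.* Approximate a measurable set with $m=c$ by a finite union of cubes and apply Lemma 1. This shows that $V$ is finite and locally bounded. Existence follows by compactness and lower semicontinuity in $BV$.

For a compact $Z_0\subset\operatorname{int}Z$, the shapes with $m\in Z_0$ and $J\le\sup_{Z_0}V$ form a compact subset of $L^1$. Finitely many neighbourhoods from Lemma 1 cover it. So $V(c+v)\le V(c)+C|v|^\theta$ for small $v$, uniformly in $c\in Z_0$. ■

From here to the end of Section 3, $\Omega$ is a local solution. Fix fields $X_i$ such that the vectors $dm[X_i]$ form a basis of $A^\perp$. Let $H$ be the vector of all functions $h_j$ and $\operatorname{div}(h_jX_i)$, $1\le j\le k$. For a shape $E$ put

$$e=m(E)-c,\qquad M(E)=\Big|\int_EH\,dx-\int_\Omega H\,dx\Big|.$$

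Then $|e|\le M(E)\le C|E\triangle\Omega|$. The next lemma combines Lemma 1 with Almgren's volume-fixing variations (see Maggi, 2012).

**LEMMA 2** *There is a constant $C$ such that every shape $E$ with $|E\triangle\Omega|$ sufficiently small satisfies*

$$J(\Omega)\le J(E)+C|e|+C\big(|\Pi e|+|e|M(E)\big)^\theta.\tag{2}$$

*Proof.* We may assume $J(E)\le J(\Omega)$, which bounds the perimeter of $E$. Choose $s$ with $\sum s_i\,dm[X_i]=\Pi e-e$, so that $|s|\le C|e|$. The map $\Phi=\mathrm{id}+\sum s_iX_i$ is a diffeomorphism of $D$, and $J(\Phi(E))\le J(E)+C|e|$. A change of variables gives

$$m(\Phi(E))=m(E)+\sum s_i\int_E\operatorname{div}(hX_i)\,dx+O(|s|^2)=c+\Pi e+O(|e|M(E)).$$

Apply Lemma 1 to $\Phi(E)$ with $v=c-m(\Phi(E))$. The resulting shape is admissible and close to $\Omega$ in $L^1$. Comparison with $\Omega$ gives (2). ■

**LEMMA 3** *The set $D\cap\partial^*\Omega$ is a $C^{1,\theta/2}$ hypersurface, relatively open in $\Gamma$. The set $\Gamma\setminus\partial^*\Omega$ is empty for $N\le7$, and has Hausdorff dimension at most $N-8$ otherwise.*

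*Proof.* By the regularity theorem of Tamanini (1982), these assertions hold if

$$P(\Omega;B)\le P(E;B)+Cr^{N-1+\theta}\tag{3}$$

for all small balls $B$ of radius $r$, locally uniformly in $D$, and all $E$ with $E\triangle\Omega\Subset B$.

This is trivial if $B$ misses $\Gamma$. Otherwise $|\Pi h|\le Cr$ in $B$, because $\Pi h=0$ on $\Gamma$. Hence $|\Pi e|\le Cr^{N+1}$ and $M(E)\le Cr^N$. As $(N+1)\theta=N-1+\theta$, (2) gives

$$J(\Omega)\le J(E)+Cr^{N-1+\theta}.$$

Using this in the doubled ball with $E=\Omega\setminus B$, we get $P(\Omega;B)\le Cr^{N-1}$. For (3) we may assume $P(E;B)\le P(\Omega;B)$. Freezing $g$ at the centre of $B$ and dropping $h_0$ then costs $O(r^N)$, and (3) follows. ■

**THEOREM 1** *Let $N\ge3$ and let (1) hold. Then every local solution of (C) is stationary. Its free boundary is $C^\infty$ outside a relatively closed set, which is empty for $N\le7$ and has dimension at most $N-8$ otherwise. The smooth part is analytic if the data are analytic in $D$.*

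*Proof.* If $dm[X]=0$, then $m(\Omega_t)-c=O(t^2)$. So (2) gives

$$0\le t\,dJ[X]+O(|t|^{2\theta})$$

for both signs of $t$. Since $2\theta>1$, we get $dJ[X]=0$. Thus $dJ$ vanishes on the kernel of $dm$, and $dJ=\lambda\cdot dm$ for some $\lambda$.

The $C^{1,\theta/2}$ graphs from Lemma 3 are therefore weak solutions of the elliptic equation $w_\lambda=0$. Such solutions are smooth, and analytic for analytic data (Morrey, 1966). ■

**REMARK 2** Problems in Dido's form are included. Let $\Omega$ minimize $\int_Eh_{k+1}$, with $h_{k+1}$ smooth, subject to $m(E)=c$ and $\int_{\partial^*E}g\le l_0$. Suppose that the vector of all $k+1$ integrals over $\Omega$ satisfies (1). Then $\Omega$ is a local solution of (C) with $h_0=0$ and $k+1$ constraints. Indeed, given a nearby shape with the same integrals and a smaller weighted perimeter, Lemma 1 would lower $\int h_{k+1}$ within the perimeter bound.

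## 3. Second derivatives and the planar case

In this section $N=2$, so $\Gamma$ is a $C^1$ curve, possibly disconnected. In local coordinates we write $\Omega=\{y<f(x)\}$. If $f\in H^2$, then

$$w_\lambda=-g\,(1+f'^2)^{-3/2}\big(f''-F_\lambda(x,f,f')\big),\tag{4}$$

where $F_\lambda$ is smooth, and analytic for analytic data. A quotient $w^2/a$ means $0$ if $w=a=0$, and $\infty$ if $a=0\ne w$.

### 3.1. A substitute for the multiplier rule

**THEOREM 2** *Let $N=2$, let (1) hold and let $\Omega$ be a local solution. Then $\Gamma$ is locally of class $H^2$, and there are $\lambda\in\mathbb R^k$ and $\mu\in A$ with*

$$a:=\frac{\partial(\mu\cdot h)}{\partial n}\ge0\ \text{ on }\Gamma,\qquad\int_\Gamma\frac{w_\lambda^2}{a}\,dS<\infty.\tag{5}$$

For $\mu=0$, (5) is the Kuhn–Tucker condition. The following observation will be used twice.

**LEMMA 4** *Let $\mathcal X$ be a linear subspace of $C_c^\infty(D;\mathbb R^2)$, and let $\beta\ge0$ be bounded and continuous on $\Gamma$. Suppose that $|dJ[X]|^2\le C\int_\Gamma\beta(X\cdot n)^2dS$ for all $X\in\mathcal X$ with $dm[X]=0$. Then there are $\lambda$ and $w$ with $\int_\Gamma w^2/\beta\,dS<\infty$ and*

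$$dJ[X]-\lambda\cdot dm[X]=\int_\Gamma w\,X\cdot n\,dS,\qquad X\in\mathcal X.$$

*Proof.* By the Riesz theorem in $L^2(\beta\,dS)$, we have $dJ[X]=\int\beta\psi\,X\cdot n$ on $\mathcal X\cap\ker dm$ for some $\psi$ in this space. Put $w=\beta\psi$. On $\mathcal X$ the difference of the two sides vanishes on the kernel of $dm$, so it has the form $\lambda\cdot dm$. ■

*Proof of Theorem 2.* The second derivative of $\int_{\Omega_t}p\,dx$ at $t=0$ is $\int_\Gamma\operatorname{div}(pX)\,X\cdot n\,dS$. If $p=0$ on $\Gamma$, this equals $\int_\Gamma\partial_np\,(X\cdot n)^2dS$. Therefore

$$\Pi(m(\Omega_t)-c)=\frac{t^2}2Q(X\cdot n)+O(t^3),\qquad Q(\varphi)=\int_\Gamma b\,\varphi^2dS,\quad b=\Pi\,\partial_nh.\tag{6}$$

Let $dm[X]=0$. Then $e=O(t^2)$ and $M(\Omega_t)=O(t)$. Dividing (2) by $|t|$ and letting $t\to0$ gives

$$|dJ[X]|\le C|Q(X\cdot n)|^{1/2},\tag{7}$$

with $C$ independent of $X$.

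Lemma 4, with $\beta=|b|$ and all fields, yields $\lambda$ and $w\in L^2(\Gamma)$. Testing with vertical fields in local coordinates shows that $gf'/\sqrt{1+f'^2}\in H^1_{loc}$. Hence $f\in H^2_{loc}$ and $w=w_\lambda$.

The functions $X\cdot n$ are dense in $L^2(\Gamma)$, and small errors in $dm[X]$ can be removed with the fields $X_i$. So (7) extends to

$$\Big|\int_\Gamma w\varphi\Big|\le C|Q(\varphi)|^{1/2}\qquad\text{for }\varphi\in L^2(\Gamma)\text{ with }\int_\Gamma h\varphi=0.\tag{8}$$

The set of triples $(\int w\varphi,\int h\varphi,Q(\varphi))$, $\varphi\in L^2(\Gamma)$, is convex. This follows from Lyapunov's theorem, applied to the functions $\varphi_11_S+\varphi_21_{\Gamma\setminus S}$. Consequently

$$U(y,z)=\inf\Big\{\int_\Gamma w\varphi+|Q(\varphi)-z|\ \Big|\ \int_\Gamma h\varphi=y\Big\}$$

is convex on $A^\perp\times A$. It is nowhere $+\infty$, and $U(0,0)\ge-C^2/4$ by (8). So $U$ is finite everywhere and has a subgradient $(\lambda',-\mu)$ at the origin.

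Take $y=\int h\varphi$ and $z=Q(\varphi)$ in the subgradient inequality, and rename $\lambda+\lambda'$ as $\lambda$. With $a=\mu\cdot b$ we obtain

$$\int_\Gamma(w_\lambda\varphi+a\varphi^2)\,dS\ge U(0,0)\qquad\text{for all }\varphi\in L^2(\Gamma).$$

This forces $a\ge0$. The choice $\varphi=-w_\lambda/(2a+2\varepsilon)$ gives $\int w_\lambda^2/(a+\varepsilon)\le-4U(0,0)$. Now let $\varepsilon\to0$. ■

### 3.2. Smooth data

Where $a>0$, the curve is a smooth level line of $\mu\cdot h$. Where $a=0$, it satisfies the Euler equation almost everywhere. The difficulty is the transition between these two sets.

**THEOREM 3** *Let $N=2$ and let (1) hold. Then the free boundary of every local solution is locally of class $H^3$, and hence of class $C^{2,1/2}$.*

*Proof.* Take $\lambda,\mu$ from Theorem 2, put $p=\mu\cdot h$, and consider a local graph $f\in H^2(I)$. Let

$$\omega=f''-F_\lambda(x,f,f'),\qquad\alpha(x)=p_y(x,f(x))=\frac a{\sqrt{1+f'^2}}\ge0.$$

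By (4) and (5), $\int_I\omega^2/\alpha<\infty$. As $p(x,f(x))=0$, the function $f$ is smooth on $\{\alpha>0\}$. It suffices to prove $\omega\in H^1(I')$ for each compact interval $I'\subset I$.

Let $x_0\in I'$ be a point where $\alpha_0=\alpha(x_0)$ is positive and small. All constants below are independent of $x_0$. Write $I_s=[x_0-s,x_0+s]$ and $\mathcal E_s=\int_{I_s}\omega^2/\alpha\le C$.

Let $q$ solve $q''=F_\lambda(x,q,q')$ with the value and slope of $f$ at $x_0$. On an interval of fixed length, each derivative of $q$ is uniformly bounded. The difference $v=f-q$ satisfies $|v''|\le|\omega|+C(|v|+|v'|)$. Gronwall's inequality gives

$$\max_{I_s}|v|\le Cs\int_{I_s}|\omega|\le Cs^{3/2}\big(\max_{I_s}\alpha\big)^{1/2}\mathcal E_s^{1/2}.\tag{9}$$

The functions $p_0(x)=p(x,q(x))$ and $p_1(x)=p_y(x,q(x))$ also have uniformly bounded derivatives. By Taylor's formula,

$$|p_0+p_1v|\le Cv^2,\qquad|\alpha-p_1|\le C|v|,\qquad p_1(x_0)=\alpha_0.\tag{10}$$

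*Step 1: $\alpha$ varies slowly on the scale $\sqrt{\alpha_0}$.* We adapt the argument of Glaeser (1963) for nonnegative $C^2$ functions. Let $s=\sqrt{\alpha_0}$, $\bar\alpha=\max_{I_s}\alpha$ and $\eta=\max_{I_s}|\alpha-p_1|$. By (9) and (10),

$$\eta\le C\alpha_0^{3/4}\bar\alpha^{1/2}\le C\alpha_0^{1/4}\bar\alpha.$$

On $I_s$ we have $p_1\ge-\eta$, and $p_1(x_0+t)+p_1(x_0-t)\le2\alpha_0+Ct^2$ for $|t|\le s$. Hence $\bar\alpha\le C\alpha_0+2\eta$. For small $\alpha_0$ it follows that $\bar\alpha\le C\alpha_0$ and $\eta\le C\alpha_0^{5/4}$.

Thus $|p_1|\le C\alpha_0$ on $I_s$. Since $p_1''$ is bounded, $|p_1'|\le C\sqrt{\alpha_0}$ there. For a fixed small $\varepsilon>0$ we conclude that

$$|\alpha-\alpha_0|\le\alpha_0/2\quad\text{on }I_\rho,\qquad\rho=\rho(x_0):=\varepsilon\sqrt{\alpha_0}.\tag{11}$$

*Step 2: pointwise estimates.* By (9)–(11), on $I_\rho$ we have

$$|v|\le C\rho^{5/2}\mathcal E_\rho^{1/2},\qquad |p_0|\le C\rho^{9/2}\mathcal E_\rho^{1/2}.$$

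On $I_\rho$ the function $p_0$ differs from its Taylor polynomial of degree four by $O(\rho^5)$. Equivalence of norms on polynomials gives

$$|p_0^{(j)}(x_0)|\le C\rho^{-j}\big(\rho^{9/2}\mathcal E_\rho^{1/2}+\rho^5\big),\qquad j\le4.$$

The function $v$ is smooth near $x_0$, and $v^2$ vanishes there to fourth order. So (10) implies that, at $x_0$,

$$\alpha_0v''=-p_0'',\qquad\alpha_0v'''=-p_0'''-3p_1'v''.$$

At this point we also have $\omega=v''$ and $|\omega'|\le|v'''|+C|v''|$. Therefore

$$|\omega(x_0)|\le C\alpha_0^{1/4},\qquad|\omega'(x_0)|^2\le C+\frac C\rho\int_{I_\rho}\frac{\omega^2}\alpha\,dx.\tag{12}$$

*Step 3: integration.* Fix $x$. By (11), the points $x_0$ with $|x-x_0|\le\rho(x_0)$ have $\rho(x_0)$ comparable to $\sqrt{\alpha(x)}$. They lie in an interval of length $C\sqrt{\alpha(x)}$. Integrating (12) in $x_0$ and using Fubini's theorem, we see that $\omega'$ is square integrable over the set where $\alpha$ is positive and small. On the rest of $I'\cap\{\alpha>0\}$ it is bounded.

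On $\{\alpha=0\}$ we have $\omega=0$ a.e., and we set $\omega=0$ at all these points. By (12), $\omega$ is then continuous on $I'$. For $x<x'$ in $I'$, split $[x,x']$ at the first and last zero of $\alpha$, if there are any. This gives

$$|\omega(x')-\omega(x)|\le\int_{[x,x']\cap\{\alpha>0\}}|\omega'|.$$

Hence $\omega\in H^1(I')$. ■

### 3.3. Analytic data

Condition (5) alone does not imply analyticity. For $g=1$ and $h_0=0$ it holds near the origin on the curve $y=|x|^5$, with $\lambda=0$ and $\mu\cdot h=y^2-x^{10}$. We shall show that, near such a singular point, the constraints can be restored more cheaply than by small discs.

**THEOREM 4** *Let $N=2$, let (1) hold and let the data be analytic in $D$. Then the free boundary of every local solution is analytic, whether or not the solution is stationary.*

*Proof.* Suppose that a local graph $f$, with $f(0)=0$, is not analytic at $0$. Take $\lambda,\mu$ from Theorem 2. If $\mu\cdot h$ vanished near the origin, then $f$ would solve the analytic equation $w_\lambda=0$. So $f$ is a continuous root of a nonzero analytic function. By Puiseux's theorem, on each side of $0$ it is a convergent series in fractional powers of $|x|$.

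Consider the first order at which the two series do not fit together to a power series. This gives

$$f=q+u+o(|x|^\gamma),$$

where $q$ is a polynomial, and $u$ is positively homogeneous of degree $\gamma$ and is not a polynomial. The expansion may be differentiated for $x\ne0$. Since $f\in C^2$, we have $\gamma>2$.

*Step 1: choice of $\lambda$.* For every $\lambda\in\mathbb R^k$,

$$f''-F_\lambda(x,f,f')=\big[q''-F_\lambda(x,q,q')\big]+u''+o(|x|^{\gamma-2}).$$

The bracket is analytic and cannot cancel $u''$ on both sides of $0$. Hence there is $\nu(\lambda)\le\gamma-2$ such that $w_\lambda=O(|x|^{\nu(\lambda)})$, and $|w_\lambda|\ge c_0|x|^{\nu(\lambda)}$ on one side, with $c_0>0$.

The number $\nu(\lambda)$ is a nonnegative integer or equals $\gamma-2$. So it takes finitely many values. Fix $\lambda$ for which $\nu=\nu(\lambda)$ is maximal.

*Step 2: leading terms.* For $\mu\in A$ expand $p_\mu(x,z)=\mu\cdot h(x,q(x)+z)$, giving $x$ the weight $1$ and $z$ the weight $\gamma$. Let $d(\mu)\le\infty$ be the least weight that occurs, and let $P_\mu$ be the sum of the terms of that weight. Then $P_\mu(x,u(x))=0$. Define the subspace

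$$A'=\{\mu\in A\mid d(\mu)\ge\gamma+2\nu+1\},$$

with orthogonal projection $\Pi'$. On $\Gamma$ the gradient of $\mu\cdot h$ is normal, so its length is comparable to $|\partial_zp_\mu|$. This gives

$$|\Pi'b|\le C|x|^{2\nu+1}\quad\text{near the origin}.\tag{13}$$

Let $\mu\in A\setminus A'$. Then $d(\mu)<3\gamma$, so $P_\mu$ has degree at most two in $z$.

Suppose that $\gamma$ is not an integer. Then consecutive powers of $z$ cannot both occur in $P_\mu$. So either $P_\mu$ is a monomial, or $2\gamma$ is an odd integer and $P_\mu=x^j(c_1z^2+c_2x^{2\gamma})$ with $c_1c_2\ne0$. A monomial cannot vanish on the graph of $u\not\equiv0$. In the second case $u^2$ would change sign.

Hence $\gamma$ is an integer, and $u=u_\pm x^\gamma$ for $\pm x>0$, with $u_+\ne u_-$. It follows that $P_\mu$ is a multiple of

$$x^j(z-u_+x^\gamma)(z-u_-x^\gamma),\qquad j=d(\mu)-2\gamma\ge0.\tag{14}$$

If $A'\ne A$, elimination gives a basis $\mu_1,\dots,\mu_L$ of $A$ modulo $A'$ whose leading terms are (14), with exponents $j_1<\dots<j_L$. Write $d_i=2\gamma+j_i$.

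*Step 3: an improvement of (7).* We claim that

$$|dJ[X]|\le C|\Pi'Q(X\cdot n)|^{1/2}\tag{15}$$

for all $X\in\ker dm$ that vanish near the origin, with $C$ independent of $X$. If $A'=A$, this is (7). So let $A'\ne A$.

Choose $\psi_1,\dots,\psi_L\in C_c^\infty(1,2)$ with disjoint supports such that

$$\int\xi^i\psi_l\,d\xi=0\quad(0\le i<\gamma),\qquad G=\Big(\frac13\int\xi^{j_i}\psi_l^3\,d\xi\Big)_{i,l}\text{ is invertible}.$$

To construct them, start from a bump of width $\eta$ and height $\eta^{-1/3}$. Its moments are $O(\eta^{2/3})$ and can be cancelled by a small function supported elsewhere. This gives a function $\psi$ with the required vanishing moments and $\int\psi^3\ne0$. Put $\psi_l(\xi)=\psi((\xi-\xi_l)/\varepsilon)$, with distinct $\xi_l\in(1,2)$. As $\varepsilon\to0$, the matrix $G/\varepsilon$ tends to a nonzero multiple of the generalized Vandermonde matrix $(\xi_l^{j_i})$, which is invertible.

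The shape $\Omega_t$ agrees with $\Omega$ near the origin. Form $E$ from $\Omega_t$ by replacing $f$ with

$$f+\rho^\gamma\psi^s(x/\rho),\qquad\psi^s=\sum_ls_l^{1/3}\psi_l,\quad s\in\mathbb R^L.$$

Let $\Delta$ denote the change caused by this replacement. By (14), as $\rho\to0$ and uniformly for bounded $s$,

$$\mu_i\cdot\Delta m=\rho^{d_i+\gamma+1}\big(T_i(s)+o(1)\big),$$

$$T_i(s)=\int\xi^{j_i}\Big(\frac{(\psi^s)^3}3+(u_+-u_-)\xi^\gamma\frac{(\psi^s)^2}2\Big)d\xi.$$

Thus $T(s)=Gs+O(|s|^{2/3})$.

Since $m(\Omega_t)-c=O(t^2)$, we can fix $K$ and define $\rho$ by $\rho^{d_L+\gamma+1}=Kt^2$ so that the vector

$$y_i=\rho^{-d_i-\gamma-1}\mu_i\cdot(m(\Omega_t)-c)$$

has norm at most one for small $t$. With $e=m(E)-c$, the equations $\mu_i\cdot e=0$, $i=1,\dots,L$, take the form

$$s=-G^{-1}\big(y+O(|s|^{2/3})+o(1)\big).$$

The right side is continuous in $s$. For small $t$, Brouwer's theorem gives a solution in a fixed large ball. We use this $s$.

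Put $\tau=\rho^{\gamma+\nu+1}$. As $d_L<\gamma+2\nu+1$, we have $\tau=o(t)$. The replacement has the following further effects.

(i) The integral of any fixed smooth function over the shape changes by $O(\rho^{2\gamma+1})=O(\tau)$. To see this, expand the function along $y=q(x)$ and use the vanishing moments of $\psi^s$.

(ii) We have $\Pi'\Delta m=O(\tau^2)$. Indeed, the modified region has area $O(\rho^{\gamma+1})$, and $p_\mu=O(\rho^{\gamma+2\nu+1})$ on it for $\mu\in A'$.

(iii) By Taylor's formula and $\nu\le\gamma-2$,

$$\Delta(J-\lambda\cdot m)=\int w_\lambda\,\rho^\gamma\psi^s(x/\rho)\,dx+O(\rho^{2\gamma-1})=O(\tau).$$

By (i) and (iii), $e=o(t)$, $M(E)=O(t)$ and $J(E)=J(\Omega)+t\,dJ[X]+o(t)$. The $\mu_i$ and $A'$ span $A$, and $\mu_i\cdot e=0$. So (6) and (ii) give

$$|\Pi e|\le C|\Pi'e|\le Ct^2|\Pi'Q(X\cdot n)|+o(t^2),$$

with $C$ independent of $X$. Now (2) proves (15).

*Step 4: conclusion.* Apply Lemma 4 with $\beta=|\Pi'b|$ to the fields that vanish near the origin. It gives $\lambda'$ with $\int_\Gamma w_{\lambda'}^2/|\Pi'b|<\infty$. By (13), the function $|x|^{2\nu(\lambda')-2\nu-1}$ is then integrable at $0$. So $\nu(\lambda')>\nu$, contrary to the choice of $\lambda$. ■

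## 4. Sufficient conditions and generic constraints

### 4.1. A sufficient condition

Let $\Omega\Subset D$ be a nonempty admissible shape with smooth boundary $\Gamma$. Suppose that the inequality in (5) is strict, that is,

$$p=\mu\cdot h=0\quad\text{and}\quad a=\partial_np>0\quad\text{on }\Gamma\tag{16}$$

for some $\mu$. Define

$$W=\min_\lambda\int_\Gamma\frac{w_\lambda^2}a\,dS,\qquad\Lambda=\sup_D\frac{-\sigma p}{g^2}.$$

Then $W=0$ means that $\Omega$ is stationary. By Remark 1, $\Lambda>0$.

**THEOREM 5** *Let $\Omega$ be as above, and let (1) and (16) hold.*

*(a) Suppose that $N=2$ and $\Lambda W<2\pi$, or that $N\ge3$ and $W=0$. Then there is $c_0>0$ such that all admissible $E$ with $|E\triangle\Omega|$ small satisfy*

$$J(E)\ge J(\Omega)+c_0|E\triangle\Omega|^{2\theta}.$$

*(b) Suppose that $N=2$, $\dim A=1$ and $\Lambda W>2\pi$, or that $N\ge3$ and $W>0$. Then $\Omega$ is not a local solution.*

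*Proof.* Let $\lambda$ realize $W$.

(a) Let $d$ be the signed distance to $\Gamma$, positive outside $\Omega$. Let $U=\{|d|<2\varepsilon\}\Subset D$ be a tubular neighbourhood in which $\sigma p\ge|d|/C$. Constants $C$ may depend on $\varepsilon$.

Choose smooth functions $\zeta,\chi$ with values in $[0,1]$ as follows. The function $\zeta$ equals $1$ near $\Gamma$ and is supported in $\{|d|<\varepsilon\}$. The function $\chi$ equals $0$ on $\{|d|\le\varepsilon\}$ and $1$ outside $U$. Put

$$Y=g\zeta\nabla d,\qquad u=\operatorname{div}Y+h_0-\lambda\cdot h.$$

Then $u=w_\lambda$ on $\Gamma$. For admissible $E$ and $F=E\triangle\Omega$, the divergence theorem gives

$$J(E)-J(\Omega)=\int_{\partial^*E}(g-Y\cdot n_E)\,dS+\int_F\sigma u\,dx\ge\int_{\partial^*F}g\chi\,dS+\int_F\sigma u\,dx.\tag{17}$$

Let $S=\int_F(g\chi)^{1/\theta}dx$ and $G=\int_{F\cap U}\sigma p\,dx$. The constraints imply $G=-\int_{F\setminus U}\sigma p\,dx$. So $G\le CS$, and $G\le\Lambda S$ if $N=2$. Consequently

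$$\int_{F\cap U}|d|\,dx+|F\cap\{|d|\ge\varepsilon\}|\le CS.$$

The sharp Sobolev inequality, applied to $g\chi1_F$, now gives

$$\int_{\partial^*F}g\chi\,dS\ge N|B_1|^{1/N}S^\theta-CS.\tag{18}$$

For $x\in\Gamma$, let $\ell_\pm(x)$ be the length of the part of $F$ on the outer or inner normal segment in $U$. In normal coordinates we find, with $C_0$ independent of $\varepsilon$,

$$G\ge\frac{1-C_0\varepsilon}2\int_\Gamma a(\ell_+^2+\ell_-^2)\,dS,\qquad\Big|\int_F\sigma u\,dx-\int_\Gamma w_\lambda(\ell_+-\ell_-)\,dS\Big|\le CS.$$

In particular $|F|\le C\sqrt S$. By (17), (18) and the Cauchy–Schwarz inequality,

$$J(E)-J(\Omega)\ge N|B_1|^{1/N}S^\theta-\Big(\frac{2WG}{1-C_0\varepsilon}\Big)^{1/2}-CS.$$

For $N\ge3$ the middle term vanishes. For $N=2$ the first two terms together are at least

$$\Big(\sqrt{4\pi}-\sqrt{2\Lambda W/(1-C_0\varepsilon)}\Big)\sqrt S,$$

and the bracket is positive for small $\varepsilon$. Since $S\le C|F|$, the term $CS$ is absorbed for small $|F|$. The bound $|F|\le C\sqrt S$ completes the proof of (a).

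(b) For $N\ge3$ this follows from Theorem 1. Let $N=2$ and suppose that $\Omega$ is a local solution. Take $X$ with $X\cdot n=-w_\lambda/a$. By the choice of $\lambda$ we have $dm[X]=0$, and hence $dJ[X]=-W$. By (6),

$$\mu\cdot(m(\Omega_t)-c)=t^2W/2+O(t^3).$$

Let $x_1\in D$ satisfy $\sigma p(x_1)<0$, and let $t>0$ be small. Add to $\Omega_t$, or remove from it, the disc about $x_1$ whose radius $r$ satisfies $\pi r^2|p(x_1)|=t^2W/2$. The new shape has $e=O(t^2)$, $\Pi e=O(t^3)$ and $M=O(t)$. So (2) yields

$$tW\le2\pi r\,g(x_1)+o(t).$$

This means $W|p(x_1)|/g(x_1)^2\le2\pi$. Hence $\Lambda W\le2\pi$, a contradiction. ■

**REMARK 3** Under (16), $\Omega$ is the only admissible shape in a small $C^2$ neighbourhood, because $\int_F\sigma p>0$ for every $F\subset U$ of positive measure. Optimality in such a neighbourhood therefore says nothing about $J$. Theorem 1 depends on allowing changes of topology.

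### 4.2. Almost all prescribed values

**THEOREM 6** *The following holds for almost every $c\in\operatorname{int}Z$.*

*(a) If $N=2$, every global solution of (C) is stationary, and so has a $C^\infty$ free boundary.*

*(b) If $N\le7$, every global solution $\Omega\Subset D$ is stationary and has linearly independent constraint gradients.*

*Proof.* (a) Suppose that some global solution for $c$ is not stationary. Then there is a field $X$ with $dm[X]=0$ and $dJ[X]=-1$. For some vector $v$,

$$m(\Omega_t)=c+t^2v+O(t^3),\qquad V(m(\Omega_t))\le V(c)-t+O(t^2).$$

By Corollary 1, $V$ is locally $\frac12$-Hölder. So for a rational vector $v'\ne0$ close to $v$, and some $j\in\mathbb N$,

$$c+sv'\in\operatorname{int}Z,\qquad V(c+sv')\le V(c)-\tfrac12\sqrt s\qquad\text{for }0\le s\le1/j.\tag{19}$$

There are countably many pairs $(v',j)$. It remains to show that, for each pair, the Borel set of all $c$ with (19) is null.

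Take a compact segment $\{\bar c+sv'\}\subset\operatorname{int}Z$ whose parameter interval has length at most $1/j$. Suppose that (19) holds on a set of parameters of measure $\ell>0$. For every $L$, this set contains points $s_0<\dots<s_L$ with gaps at least $\ell/(2L)$. Along these points $V$ decreases by at least $\frac12\sqrt{L\ell/2}$. For large $L$ this contradicts the boundedness of $V$ on the segment. Fubini's theorem proves (a).

(b) By (a) and Theorem 1 we need only consider stationary solutions. For $N\le7$ those contained compactly in $D$ have a smooth compact boundary. We discard $c=0$, so that they are nonempty.

Let $\Omega\Subset D$ be a smooth stationary shape with multiplier $\lambda_0$. Describe nearby shapes as normal graphs $\Omega_\varphi$, with $\varphi\in C^{2,1/2}(\Gamma)$. Pulling back $w_\lambda$ from $\partial\Omega_\varphi$ defines a $C^\infty$ map of $(\varphi,\lambda)$ into $C^{0,1/2}(\Gamma)$. Its derivative in $\varphi$ is elliptic, so its full derivative is a Fredholm operator. By the Lyapunov–Schmidt reduction, its zeros near $(0,\lambda_0)$ lie on a finite-dimensional $C^\infty$ manifold $\mathcal M$.

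The map $(\varphi,\lambda)\mapsto m(\Omega_\varphi)$ is smooth on $\mathcal M$. Every point at which the constraint gradients are dependent is a critical point of this map. By Sard's theorem, the corresponding values form a null set.

Finally, the smooth pairs $(\Omega,\lambda_0)$ form a second countable space in the $C^3$ topology. So countably many such neighbourhoods cover them. ■

## 5. Examples of Dido type

In this section $N=2$, $D=B_{30}$, $g=1$, $h_0=0$ and $k=1$. Thus we minimize the ordinary perimeter under one weighted area constraint. We use polar coordinates $(r,\phi)$.

First let $h_1=(r^2-1)(r^2-\beta)$ with $0<\beta<1$. Let $\Omega$ be the unit disc and $c=m(\Omega)$. Then (1) holds, and $\Omega$ is not stationary, because $w_\lambda\equiv1$ for every $\lambda$. We have

$$a=2(1-\beta),\qquad W=\frac\pi{1-\beta},\qquad\Lambda=\beta.$$

By Theorem 5, the disc is a strict local solution for $\beta<2/3$ and is not a local solution for $\beta>2/3$.

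The next lemma gives global solutions and allows $a$ to vanish.

**LEMMA 5** *Let $u\in C^2$ and $\alpha\in C^\infty$ be $2\pi$-periodic, with $1/30<u<1/5$ and $\alpha>0$ a.e. Suppose that*

$$\alpha u\in C^\infty,\qquad\int_0^{2\pi}\frac{(u''+u)^2}\alpha\,d\phi<\infty,$$

*and let $\Omega=\{ru(\phi)<1\}$. Then there is $h_1\in C^\infty(\mathbb R^2)$ such that $c=m(\Omega)$ satisfies (1), $\Omega$ is the unique global solution of (C), and $\Omega$ is not stationary.*

*Proof.* Choose three smooth functions with values in $[0,1]$:

- $\chi(r)$, equal to $0$ for $r\le3$ and to $1$ for $r\ge4$;
- $\vartheta(r)$, positive exactly on $(1,5)$ and equal to $1$ on $[2,4]$;
- $p_2\not\equiv0$, supported in $B_1$.

For a small $\eta>0$ put

$$p_1=\chi(r)\,\alpha(\phi)\big(ru(\phi)-1\big)-\vartheta(r),\qquad h_1=p_1+\eta p_2.$$

Then $h_1$ is smooth and $\sigma p_1=|p_1|$. As $\sigma h_1$ takes both signs, (1) holds. We have $h_1=0$ on $\Gamma$, while a dilation changes the perimeter to first order. So $\Omega$ is not stationary.

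Let $E$ be admissible, and put $F=E\triangle\Omega$, $S=|F\cap B_1|$ and $G=\int_F|p_1|$. The constraint gives

$$G=\eta\int_Fp_2\le\eta S.$$

Let $\ell(\phi)$ be the length of $F\cap\{r\ge4\}$ on the ray with angle $\phi$. With constants independent of $\eta$,

$$|F\cap\{2\le r\le4\}|\le G,\qquad\int_0^{2\pi}\alpha\ell^2d\phi\le CG.$$

Consider the $C^1$ field $Y=\chi\nabla(ru)/|\nabla(ru)|$. It satisfies $|Y|\le1$, equals $n$ on $\Gamma$ and vanishes in $B_3$. For $r\ge4$,

$$\operatorname{div}Y=\frac{u^2(u''+u)}{r\,(u^2+u'^2)^{3/2}}.$$

Hence

$$\int_F|\operatorname{div}Y|\,dx\le CG+C\int_0^{2\pi}|u''+u|\,\ell\,d\phi\le C(G+\sqrt G).$$

As in (17), $J(E)-J(\Omega)\ge P(F;B_3)-C(G+\sqrt G)$. The Sobolev inequality, with a cut-off between $B_2$ and $B_3$, gives $2\sqrt{\pi S}\le P(F;B_3)+CG$. Since $S\le\pi$, we arrive at

$$J(E)-J(\Omega)\ge(2\sqrt\pi-C\sqrt\eta)\sqrt S.$$

For small $\eta$ this is positive unless $S=0$. In that case $G=0$ as well. Then $|F|=0$, because $p_1\ne0$ a.e. outside $B_1$. ■

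**THEOREM 7** *There are $h_1\in C^\infty(\mathbb R^2)$ and $c\in\operatorname{int}Z$ for which (C) has a unique global solution with the following properties. It is starshaped and compactly contained in $D$, it is not stationary, and its boundary is not of class $C^{2,\beta}$ for any $\beta>1/2$.*

*In particular, $H^3$ in Theorem 3 cannot be replaced by $H^s$ with $s>3$, or by $W^{3,q}$ with $q>2$.*

*Proof.* Let $u_*$ be smooth and periodic, with $1/30<u_*<1/5$ and $u_*=\frac1{10}\cos\phi$ for $|\phi|\le1$. On this interval $u_*''+u_*=0$. Let $\zeta\in C_c^\infty(-1,1)$ be nonnegative and equal to $1$ on $[-\frac12,\frac12]$. For $j\ge j_0$, with $j_0$ large, put

$$s_j=\phi-2^{-j},\qquad\ell_j=2^{-j-3},\qquad\varepsilon_j=2^{-j^2},\qquad\delta_j=2^{-j^3},\qquad I_j=\{|s_j|\le\ell_j\},$$

$$v_j=\varepsilon_j\delta_j^{9/2}\,\frac{\zeta(s_j/\ell_j)}{s_j^2+\delta_j^2},\qquad\alpha_j=\varepsilon_j(s_j^2+\delta_j^2)\,\zeta\Big(\frac{s_j}{2\ell_j}\Big).$$

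Let $\alpha_*\ge0$ be smooth and periodic, with zero set $\{0\}\cup\bigcup I_j$ in $[-\pi,\pi]$. Define, with periodic extension,

$$u=u_*+\sum v_j,\qquad\alpha=\alpha_*+\sum\alpha_j.$$

The $\alpha_j$ have disjoint supports, and $\alpha=\varepsilon_j(s_j^2+\delta_j^2)$ on $I_j$. Hence $\alpha>0$ for $0<|\phi|\le\pi$, and

$$\alpha v_j=\varepsilon_j^2\delta_j^{9/2}\zeta(s_j/\ell_j).$$

As $\varepsilon_j$ decays faster than every power of $\ell_j$, both $\alpha$ and $\alpha u$ are smooth. Moreover,

$$|v_j|+|v_j'|+|v_j''|\le\frac{C\varepsilon_j\delta_j^{9/2}}{(s_j^2+\delta_j^2)^2}\le C\varepsilon_j\delta_j^{1/2}.$$

So $u\in C^2$ and $1/30<u<1/5$, and

$$\int_{I_j}\frac{(u''+u)^2}\alpha\,d\phi\le C\varepsilon_j\delta_j^9\int_{\mathbb R}\frac{ds}{(s^2+\delta_j^2)^5}\le C\varepsilon_j.$$

Outside the intervals $I_j$, the integrand vanishes for $|\phi|\le1$ and is bounded elsewhere. Thus Lemma 5 applies.

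Finally,

$$v_j''(2^{-j}+\delta_j)-v_j''(2^{-j})=\tfrac52\varepsilon_j\delta_j^{1/2},$$

and $\varepsilon_j\delta_j^{1/2-\beta}\to\infty$ for every $\beta>1/2$. So neither $u$ nor the curve $r=1/u(\phi)$ is of class $C^{2,\beta}$. The last assertion follows from the Sobolev embeddings in one variable. ■

**REMARK 4** We have not treated general equality constraints of boundary integral type, state equations, or regularity at $\partial D$. In the plane, Theorem 5 leaves open the case $\Lambda W=2\pi$ and the exact criterion for $\dim A\ge2$.

## References

ACERBI, E., FUSCO, N. AND MORINI, M. (2013) Minimality via second variation for a nonlocal isoperimetric problem. *Comm. Math. Phys.*, **322**, 515-557.

CHITOUR, Y., JEAN, F., MONTI, R., RIFFORD, L., SACCHELLI, L., SIGALOTTI, M. AND SOCIONOVO, A. (2025) Not all sub-Riemannian minimizing geodesics are smooth. arXiv:2501.18920.

CINTI, E. AND PRATELLI, A. (2017) The $\varepsilon-\varepsilon^\beta$ property, the boundedness of isoperimetric sets in $\mathbb R^N$ with density, and some applications. *J. Reine Angew. Math.*, **728**, 65-103.

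DAMBRINE, M. AND LAMBOLEY, J. (2019) Stability in shape optimization with second variation. *J. Differential Equations*, **267**, 3009-3045.

EPPLER, K. (2000) Second derivatives and sufficient optimality conditions for shape functionals. *Control and Cybernetics*, **29**, No. 2.

GLAESER, G. (1963) Racine carrée d'une fonction différentiable. *Ann. Inst. Fourier*, **13**, 203-210.

GONZALEZ, E., MASSARI, U. AND TAMANINI, I. (1983) On the regularity of boundaries of sets minimizing perimeter with a volume constraint. *Indiana Univ. Math. J.*, **32**, 25-37.

HAKAVUORI, E. AND LE DONNE, E. (2016) Non-minimality of corners in subriemannian geometry. *Invent. Math.*, **206**, 693-704.

MAGGI, F. (2012) *Sets of Finite Perimeter and Geometric Variational Problems*. Cambridge University Press, Cambridge.

MONTGOMERY, R. (1994) Abnormal minimizers. *SIAM J. Control and Optimization*, **32**, 1605-1620.

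MORGAN, F. (2003) Regularity of isoperimetric hypersurfaces in Riemannian manifolds. *Trans. Amer. Math. Soc.*, **355**, 5041-5052.

MORREY, C. B. (1966) *Multiple Integrals in the Calculus of Variations*. Springer, Berlin.

RIFFORD, L. (2023) Subdifferentials and minimizing Sard conjecture in sub-Riemannian geometry. *J. Éc. polytech. Math.*, **10**, 1195-1244.

ROSSI, T., SCHIAVONI PIAZZA, A. J. A. AND SOCIONOVO, A. (2026) Interior singularity and branching of geodesics in real-analytic sub-Riemannian manifolds. arXiv:2603.23068.

TAMANINI, I. (1982) Boundaries of Caccioppoli sets with Hölder-continuous normal vector. *J. Reine Angew. Math.*, **334**, 27-39.
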